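# TOLERANCE AND LENGTH THRESHOLDS FOR LEARNING WITH BOUNDED-EVIDENCE MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evidence mask applies a consistency penalty to an output only when an edit leaves that output's evidence intact. We determine how many documents are needed to predict every output correctly with such masks, when annotation errors depend on context and are arbitrarily correlated within a document. Documents have $L$ sites, each deleted independently with probability $p$, and each output has at most $d$ evidence sites. We assume that an annotation is correct with probability at least $\frac12+\beta$ given its evidence, that context shifts this probability by at most $\varepsilon_v$, and that deletion has spectral gap $\gamma\le p$ for each output separately. Suppose a finite class $\mathcal H$ contains a consistent predictor with exact-match error at most $\alpha$. For fixed $d,p,\gamma$, the minimax exact-match error from $m$ documents is of order

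$$\min\Big\{1,\ \min\Big\{L,\,1+\frac{\varepsilon_v^2}{\beta^2}\Big\}^{d}\Big(\frac{\alpha}{\beta}+\frac{\log|\mathcal H|}{\beta^2m}\Big)\Big\}.$$

The number of outputs does not appear. A tournament over $\mathcal H$ attains this rate. Its guarantee extends to hypotheses that declare their own evidence, provided the assumptions hold for pairwise unions of the declared sets. In contrast, minimizing any fixed loss between prediction and annotation, with a masked penalty added, can require a number of documents proportional to the number of outputs.

## 1 INTRODUCTION

A structured predictor answers many questions about one input. Deleting part of a document destroys the evidence for some answers and leaves the others supported. Anonymous (2026) therefore proposes to enforce consistency only on outputs whose conditional label probabilities an edit preserves within a tolerance $\varepsilon_v$. In that work's experiments, an output is selected when the edit misses its *evidence footprint*.

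That work leaves open what the mask guarantees about the trained predictor. Its risk comparison assumes exact preservation and a common shrinkage law. Its certificate concerns the precision of the mask and requires independent coordinates, although real coordinates share documents. We ask how small the tolerance must be, and how many documents are needed, for a learner to get *all* outputs of a new document right.

Applying a single-output guarantee to each of $K$ outputs costs a factor $K$. Removing this factor meets a specific obstacle. Two candidate predictors may disagree on one output in a typical document and on thousands in a rare one. If each disagreement casts one vote, rare documents dominate the comparison. If votes are normalized within documents, the weight of an output depends on its context. Annotation accuracy also depends on context, so normalization can reverse the vote, as in Simpson's paradox.

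We resolve this conflict with weights whose total is bounded but whose individual values change little when context is deleted. We then show that no learner can do better in the worst case. The lower bound moves the information about typical documents, through a chain of overlapping topics, into rare documents with many disagreements.

Our contributions are as follows. All concern finite classes, independent deletions and footprints of bounded size.

- Under margin, tolerance and gap conditions, we determine the minimax exact-match error up to constants depending on $d,p,\gamma$ (Theorem 3). With unrestricted context effects and long documents, the classical noise cost $\beta^{-2}$ becomes $\beta^{-2(d+1)}$.
- We show that minimizing a fixed loss of the prediction and annotation can need $\Omega(K)$ documents where a constant number suffices (Proposition 4).
- We give a learner whose guarantee needs only a single-output condition. It uses no validity labels and allows hypotheses to choose their own masks within a size budget (Theorem 6).

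## 2 RELATED WORK

**Consistency regularization and self-training.** Balcan & Blum (2010) use unlabeled data to discard hypotheses that are incompatible with the input distribution. Wei et al. (2021) show that consistency corrects a teacher's errors under expansion, and Lang et al. (2024) develop this approach for weak-to-strong generalization. These analyses treat one label per input. Our Assumption 2 is a condition of this kind, imposed on each output separately. Xu et al. (2022) select relation outputs using the model's own prediction changes, a practice that Anonymous (2026) criticizes as circular. Theorem 6 covers a different form of self-selection, in which the model cites a bounded set of sites.

**Learning with noisy labels.** Angluin & Laird (1988) and Massart & Nédélec (2006) obtain the $\beta^{-2}$ cost when every input has accuracy at least $\frac12+\beta$. Here that bound holds only after averaging over context. Our learner selects a hypothesis through pairwise tests, following Le Cam (1973) and Birgé (1983). The last step of our lower bound is Assouad's method (Tsybakov, 2009).

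**Agreement testing.** Masked consistency is an agreement test. Dinur & Steurer (2014), Dinur, Filmus & Harsha (2019), Dikstein & Dinur (2019) and Kaufman & Pham (2026) show in various settings that passing such a test forces exact agreement with a global assignment on most sets. These theorems do not address which assignment noisy data support. Every hypothesis in our lower bounds passes the test perfectly. Our weights cap the load on each subset of a footprint, an idea related to the pruning lemma of Dinur, Filmus & Harsha and to the concentration conditions of Kim & Vu (2000).

## 3 EVIDENCE MASKS AND EXACT-MATCH RISK

### 3.1 Footprints and the consistency check

A document $x\in\Omega^L$ has an unknown law $\mu$ and a target $y(x)\in\mathcal Y^K$, where $\Omega$ and $\mathcal Y$ are finite. It comes with an annotation $\tau\in\mathcal Y^K$, supplied by a person or a teacher model. The learner observes $m$ independent copies of $(x,\tau)$. The coordinates of $\tau$ may be dependent in any way.

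An edit is a set $R\subseteq[L]$, independent of $(x,\tau)$, that contains each site independently with probability $p\in(0,1)$. Write $q=1-p$. The view $x^R$ replaces the sites in $R$ by a new blank symbol.

**Definition 1 (Masked consistency).** A hypothesis $f$ assigns to every document or view $z$, and every output $k$, an answer $f_k(z)$ and a footprint $E_k^f(z)\subseteq[L]$. Its *retained answers* under $R$ are the triples $(k,f_k(z),E_k^f(z))$ with $E_k^f(z)\cap R=\emptyset$. It *passes* at $(x,R)$ if $x$ and $x^R$ have the same retained answers. Define

$$\operatorname{inc}(f)=\mathbb P[f\text{ does not pass at }(x,R)],\qquad \operatorname{err}(f)=\mathbb P[f_k(x)\ne y_k(x)\text{ for some }k].$$

Footprints are *fixed* if $E_k^f(z)=E_k$ for all $f$ and $z$. The check then compares the answers whose evidence survives the edit. For a finite class $\mathcal H$, let

$$\mathcal C=\big\{(k,\,E_k^f(x)\cup E_k^g(x)):\ k\in[K],\ f,g\in\mathcal H,\ \mu(x)>0\big\}.$$

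Throughout, $d\ge1$ is an integer with $|F|\le d$ for all $(k,F)\in\mathcal C$. For fixed footprints, this says that $|E_k|\le d$.

### 3.2 Annotations that depend on context

Let $a_k(x)=\mathbb P[\tau_k=y_k(x)\mid x]$. For a real function $v$ of the document, define

$$\mathcal E_F(v)=\mathbb E\big[\operatorname{Var}(v(x)\mid x^R)\ \big|\ R\cap F=\emptyset\big].$$

This is the variance of $v$ hidden by an edit that spares $F$.

**Assumption 1 (Margin, tolerance and gap).** For every $(k,F)\in\mathcal C$, almost surely,

$$\mathbb E[a_k\mid x_F]\ge\tfrac12+\beta,\qquad \big|a_k(x)-\mathbb E[a_k\mid x_F]\big|\le\varepsilon_v .$$

In addition, $\mathcal E_F(v)\ge\gamma\,\mathbb E\operatorname{Var}(v\mid x_F)$ for every $v$.

The gap condition holds with $\gamma=p$ if the remaining sites are independent given $x_F$. Indeed, each nonconstant Hoeffding component of $v$ survives an edit with probability at most $q$.

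The choice $\varepsilon_v=1$ leaves context effects unrestricted. It allows a deterministic teacher that makes a mistake on every document.

The assumption also covers ordinary binary labels with conditional probabilities $\eta_k(x)$. Suppose that changing the context moves $\eta_k$ by at most $\varepsilon_v$, as in the validity condition of Anonymous (2026). Suppose also that $\mathbb E[\eta_k\mid x_{E_k}]$ is at distance at least $\beta$ from $\frac12$. The first two conditions then hold when $y_k$ is the more probable label given the evidence.

Our upper bound needs only the following consequence.

**Assumption 2 (Single-output correction).** There are $\beta\in(0,1]$ and $\kappa\ge0$ such that, for every $(k,F)\in\mathcal C$ and every $v$,

$$\mathbb E[(2a_k-1)v^2]+\kappa\,\mathcal E_F(v)\ \ge\ \beta\,\mathbb E[v^2].\tag{1}$$

For a binary output, take $v$ to be the indicator of a predictor's errors. Then (1) says that these errors either increase disagreement with the annotations or cannot be recognized from the edited view. For given $y$ and $\mathcal C$, the condition survives mixing distributions, because expected conditional variance is concave in the distribution. It therefore allows latent topics.

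**Lemma 2.** *Assumption 1 implies Assumption 2 with the same $\beta$ and with $\kappa=4\varepsilon_v^2/(\beta\gamma)$.*

The proof is in Appendix A.1.

## 4 TOLERANCE AND LENGTH THRESHOLDS

### 4.1 The minimax rate

A *problem* specifies $\Omega$, $\mathcal Y$, $K$, fixed footprints of size at most $d$, and a class with $|\mathcal H|\le N$. An *instance* specifies $y$ and the law of $(x,\tau)$. It must satisfy Assumption 1, and some $f\in\mathcal H$ must have $\operatorname{inc}(f)=0$ and $\operatorname{err}(f)\le\alpha$. Define

$$\mathfrak R=\sup_{\text{problem}}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\operatorname{err}(\hat f).$$

The learner knows the problem and the numerical parameters. It may randomize, evaluate hypotheses on any input, and return a predictor outside $\mathcal H$. It receives no annotations beyond its sample.

**Theorem 3 (Minimax exact-match error).** *Fix $d\ge1$ and $0<\gamma\le p<1$. For all $L\ge d$, $\beta\in(0,\frac12]$, $\varepsilon_v,\alpha\in[0,1]$, $N\ge2$ and $m\ge1$,*

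$$\mathfrak R\ \asymp\ \min\Big\{1,\ L_\star^{\,d}\Big(\frac\alpha\beta+\frac{\log N}{\beta^2m}\Big)\Big\},\qquad L_\star=\min\Big\{L,\ 1+\frac{\varepsilon_v^2}{\beta^2}\Big\}.\tag{2}$$

*The constant in the upper bound depends only on $d,p,\gamma$. The constant in the lower bound depends only on $d$, and binary outputs suffice.*

The upper bound is proved in Appendix A.4 and the lower bound in Appendix A.5.

The first threshold is in the tolerance. If $\varepsilon_v\lesssim\beta$, predicting all outputs has the same rate as predicting one noisy label. Above that level, the cost on long documents grows as $(\varepsilon_v/\beta)^{2d}$. Thus the annotation margin sets the scale at which validity needs to hold.

The second threshold is in the length. The cost grows as $L^d$ until $L$ reaches order $1+\varepsilon_v^2/\beta^2$, and then stops growing.

The same factor multiplies $\alpha$, which accounts both for invalid masks and for an inadequate class. A misspecified fraction of order $\beta/L_\star^d$ can already force constant error.

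### 4.2 Why loss minimization falls short

The usual objective adds a masked penalty to a task loss. No choice of task loss gives it the guarantee in (2).

**Proposition 4 (Loss minimization).** *Let $2\le m\le K/6$, and let $\ell:\{0,1\}^K\times\{0,1\}^K\to\mathbb R$ be any loss. There is an instance with $L=d=1$, $|\mathcal H|=2$, $\beta=\frac16$ and $\varepsilon_v=\alpha=0$ with the following properties. Both hypotheses always pass the check. With probability at least $1/110$, a hypothesis with $\operatorname{err}(f)=1$ minimizes $\sum_{i\le m}\ell(f(x_i),\tau_i)$.*

A penalty that vanishes when the check passes cannot change this outcome. The minimax error at these parameters is $O(1/m)$. The proof is in Appendix A.6.

## 5 A FINITE-SAMPLE GUARANTEE FOR THE PREDICTOR

### 5.1 Weights that are stable under deletion

Consider a finite set $D$ of items, where item $e$ has a footprint $F_e\subseteq[L]$ of size at most $d$. Let $D-R$ contain the items whose footprints miss $R$, and write $D-i$ for $D-\{i\}$.

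**Lemma 5 (Stable weights).** *Let $0<\theta\le\frac1{16}$ and $M=\min\{L+1,\ 32^dd/\theta\}^d$. There is an explicit rule assigning weights $w_e(D)>0$ such that, for every nonempty $D$ and every $e\in D$,*

$$\frac13\le\sum_{e'\in D}w_{e'}(D)\le M,\qquad \sum_{i\notin F_e}\Big(\log\frac{w_e(D-i)}{w_e(D)}\Big)^2\le\theta.\tag{3}$$

The rule does not depend on $\mu$. Appendix A.2 constructs it in $d+1$ rounds of normalization.

### 5.2 The masked tournament

Use Lemma 5 with $\theta=1/[16(1+p\kappa/\beta)]$. For two hypotheses $f,g$, let

$$D(z)=\big\{(k,\,E_k^f(z)\cup E_k^g(z)):\ f_k(z)\ne g_k(z)\big\},$$

where item $(k,F)$ has footprint $F$. Put $Y_e(x,R)=\sqrt{w_e(D(x)-R)}$ for $e\in D(x)-R$, and $Y_e(x,R)=0$ otherwise.

Draw two independent edits $R,R'$ for each training document. Its vote for $g$ against $f$ is

$$V(g,f)=\sum_{e=(k,F)}Y_e(x,R)\,Y_e(x,R')\,\big(\mathbf 1\{\tau_k=g_k(x)\}-\mathbf 1\{\tau_k=f_k(x)\}\big).$$

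Thus $V(g,f)=-V(f,g)$. Hats denote sample averages, with $R$ used for the consistency check. With $\lambda=8\kappa M$, the learner returns a minimizer $\hat f\in\mathcal H$ of

$$\operatorname{score}(g)=\lambda\,\widehat{\operatorname{inc}}(g)+\max_{f\in\mathcal H}\big[\widehat V(f,g)-\lambda\,\widehat{\operatorname{inc}}(f)\big].\tag{4}$$

Votes alone would not suffice. A deterministic teacher that belongs to $\mathcal H$ never loses one.

**Theorem 6 (Exact-match guarantee).** *Let $\mathcal H$ be finite, let $|F|\le d$ on $\mathcal C$, and suppose Assumption 2 holds. With probability at least $1-\delta$,*

$$\operatorname{err}(\hat f)\le\frac{320\,M}{\beta q^{2d}}\Big[\min_{f\in\mathcal H}\big\{\operatorname{err}(f)+\kappa\operatorname{inc}(f)\big\}+\Big(\kappa+\frac1\beta\Big)\frac{\log(4|\mathcal H|/\delta)}m\Big],$$

*where $M=\min\{L+1,\ 16d\,32^d(1+p\kappa/\beta)\}^d$.*

The proof is in Appendices A.3 and A.4. Footprints may depend on both the hypothesis and the document. If each hypothesis cites at most $d_0$ sites per answer, the theorem applies with $d=2d_0$ and no external validator. The price is that Assumption 2 must hold for all the resulting unions.

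## 6 CONCLUSION

Under Assumption 1, bounded evidence makes exact-match learning possible at a rate independent of the number of outputs. The rate is governed by the ratio of validity tolerance to annotation margin, and it improves on what any fixed task loss can guarantee.

The results are statistical. The tournament takes time quadratic in $|\mathcal H|$, needs $\beta$ and $\kappa$, and has a constant of size $2^{O(d^2)}$. We do not claim optimal dependence on $d$, $p$ or $\gamma$ in the constants. The minimax lower bound uses randomized annotations and an alphabet large enough that topics rarely recur. It does not apply to a learner that knows $\mu$ or can request new annotations.

## A DEFERRED STATEMENTS AND PROOFS

### A.1 Single-output correction (Lemma 2)

Let $\sigma=2a_k-1$. Bars denote conditional expectation given $x_F$, and norms are in $L^2(\mu)$. We have $\bar\sigma\ge2\beta$, $|\sigma-\bar\sigma|\le2\varepsilon_v$ and $\mathbb E[(\sigma-\bar\sigma)\bar v^2]=0$. Since $\|v+\bar v\|\le2\|v\|$,

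$$\begin{aligned}
\mathbb E[\sigma v^2]&=\mathbb E[\bar\sigma v^2]+\mathbb E[(\sigma-\bar\sigma)(v^2-\bar v^2)]\\
&\ge2\beta\|v\|^2-4\varepsilon_v\|v-\bar v\|\,\|v\|\\
&\ge\beta\|v\|^2-\frac{4\varepsilon_v^2}{\beta}\|v-\bar v\|^2 .
\end{aligned}$$

The gap condition gives $\|v-\bar v\|^2\le\mathcal E_F(v)/\gamma$. □

### A.2 Stable weights (Lemma 5)

Put $\Lambda=32^dd/\theta$.

If $L+1\le\Lambda$, let $w_e(D)$ be the reciprocal of the number of items with footprint $F_e$. The total weight is the number of distinct footprints, which lies in $[1,(L+1)^d]$. Deleting $i\notin F_e$ leaves $w_e$ unchanged, so (3) holds.

Otherwise set $M_j=\Lambda^{d-j}$ and $w_e^{(d+1)}=1$. For $j=d,d-1,\dots,0$, define

$$n_e^{(j)}=1+\frac1{M_j}\sum_{\substack{F\subseteq F_e\\|F|=j}}\ \sum_{e'\in D:\,F_{e'}\supseteq F}w_{e'}^{(j+1)},\qquad w_e^{(j)}=\frac{w_e^{(j+1)}}{n_e^{(j)}}.$$

The final weight is $w_e=w_e^{(0)}$.

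**Total weight.** Fix a $j$-set $F$, and let $l$ be the total of $w_e^{(j+1)}$ over items with $F_e\supseteq F$. Each such weight is divided by at least $1+l/M_j$. Hence

$$\sum_{e:\,F_e\supseteq F}w_e^{(j)}\le M_j\qquad(|F|=j).\tag{5}$$

At $j=0$ this is the upper bound in (3).

Let $W_j=\sum_ew_e^{(j)}$. Since $n_e^{(j)}\le1+\binom djW_{j+1}/M_j$, we have $1/W_j\le1/W_{j+1}+\binom dj/M_j$. Summing gives

$$1/W_0\le1/|D|+(1+1/\Lambda)^d\le3.$$

**Stability.** Write $\Delta_{i,e}^{(j)}=\log[w_e^{(j)}(D-i)/w_e^{(j)}(D)]$ for $i\notin F_e$, and let

$$s_j=\sup_{D,\ e\in D}\Big(\sum_{i\notin F_e}(\Delta_{i,e}^{(j)})^2\Big)^{1/2},\qquad u=\sqrt{d2^d/\Lambda}=4^{-d}\sqrt\theta .$$

We prove by downward induction that $s_j\le\frac23(4^{d-j}-1)u$. This bound is at most $\sqrt\theta\le\frac14$.

At $j=d$, the normalizer of $e$ involves only items with the same footprint. Thus $s_d=0$.

Let $j<d$, and fix $D$ and $e$. Define

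$$c_{e'}=\frac{\binom{|F_e\cap F_{e'}|}{j}\,w_{e'}^{(j+1)}(D)}{M_j\,n_e^{(j)}(D)},\qquad\text{so that}\quad\sum_{e'}c_{e'}\le1.$$

For $i\notin F_e$, we have $n_e^{(j)}(D-i)/n_e^{(j)}(D)=1-A_i+B_i$, where

$$A_i=\sum_{e':\,i\in F_{e'}}c_{e'},\qquad B_i=\sum_{e':\,i\notin F_{e'}}c_{e'}\big(\exp\Delta_{i,e'}^{(j+1)}-1\big).$$

Apply (5) at level $j+1$ to the sets $F\cup\{i\}$, where $F$ is a $j$-subset of $F_e$. This gives $A_i\le2^d/\Lambda$. Also $\sum_iA_i\le d$, so $\|A\|_2\le u$.

For $|t|\le\frac14$ we have $|\exp t-1|\le\frac32|t|$. The triangle inequality therefore gives $\|B\|_2\le\frac32s_{j+1}$.

It follows that $|B_i-A_i|\le\frac1{16}+\frac38<\frac12$. On this range $|\log(1+t)|\le2|t|$, so

$$s_j\le s_{j+1}+2\big(u+\tfrac32s_{j+1}\big)=4s_{j+1}+2u.$$

This completes the induction and gives $s_0^2\le\theta$. □

### A.3 Comparing two hypotheses

Fix $f,g\in\mathcal H$, with $Y_e$ as in Section 5.2. Define

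$$Z_e=Y_e(x,R)Y_e(x,R'),\qquad A=\mathbb E\sum_eZ_e,\qquad U=\sum_{e=(k,F)}Z_e\big(2\cdot\mathbf 1\{\tau_k=y_k(x)\}-1\big).$$

All sums run over $\mathcal C$. Cauchy–Schwarz and (3) give $\sum_eZ_e\le M$.

**Lemma 7.** *Under the assumptions of Theorem 6,*

$$A\ge\tfrac14q^{2d}\,\mathbb P[D(x)\ne\emptyset],\qquad \mathbb EU\ge\tfrac34\beta A-4\kappa M\big(\operatorname{inc}(f)+\operatorname{inc}(g)\big).$$

*Proof.* For $e=(k,F)$, let $\mathbb E_F$ and $\operatorname{Var}_F$ condition on $R\cap F=\emptyset$. Put $v_e(x)=\mathbb E_F[Y_e\mid x]$. The edits are independent of each other and of $(x,\tau)$, so

$$A=\sum_eq^{2|F|}\mathbb E[v_e^2],\qquad \mathbb EU=\sum_eq^{2|F|}\mathbb E[(2a_k-1)v_e^2].\tag{6}$$

**Variance of a weight.** Fix $x$ with $e\in D(x)$, since otherwise $Y_e=0$. By (3), adding one site to $R$ produces changes in $\log Y_e$ whose squares sum to at most $\theta/4$. The Efron–Stein inequality gives

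$$\begin{aligned}
\operatorname{Var}_F(Y_e\mid x)&\le p\,\mathbb E_F\Big[\sum_{i\notin R\cup F}\big(Y_e(x,R\cup\{i\})-Y_e(x,R)\big)^2\ \Big|\ x\Big]\\
&\le p\cdot\frac94\cdot\frac\theta4\ \mathbb E_F[Y_e^2\mid x].
\end{aligned}$$

Since $p\theta\le\frac1{16}$, it follows that

$$v_e^2\ge\tfrac{15}{16}\mathbb E_F[Y_e^2\mid x],\qquad \operatorname{Var}_F(Y_e\mid x)\le2p\theta\,v_e^2.\tag{7}$$

**Total weight.** Equations (6) and (7) give $A\ge\frac{15}{16}q^d\,\mathbb E\sum_eY_e^2$. If $D(x)$ is nonempty, then $D(x)-R$ is nonempty with probability at least $q^d$. In that event $\sum_eY_e^2\ge\frac13$. This proves the first claim.

**Recovering the weights from the view.** Let $\tilde Y$ be the vector of square roots of the weights of $(D(x^R)-R)\cap\mathcal C$. It is a function of $x^R$, because the blanks determine $R$.

The set $D(z)-R$ is determined by the retained answers of $f$ and $g$ at $z$. Hence $\tilde Y=Y$ whenever both hypotheses pass. Both vectors are nonnegative with squared norm at most $M$, so $\|Y-\tilde Y\|^2\le2M$ always.

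Conditional expectation minimizes squared error, so $\mathcal E_F(v_e)\le\mathbb E_F(v_e-\tilde Y_e)^2$. Using (7),

$$\begin{aligned}
\sum_eq^{2|F|}\mathcal E_F(v_e)&\le2\sum_eq^{2|F|}\mathbb E_F(v_e-Y_e)^2+2\,\mathbb E\|Y-\tilde Y\|^2\\
&\le4p\theta A+4M\big(\operatorname{inc}(f)+\operatorname{inc}(g)\big).
\end{aligned}$$

Apply (1) to each $v_e$ in (6). The second claim follows from $4\kappa p\theta\le\beta/4$. □

### A.4 The tournament (Theorem 6 and the upper bound in Theorem 3)

Let $f^\star$ minimize $\operatorname{err}+\kappa\operatorname{inc}$, and put $t=\log(4|\mathcal H|/\delta)$. Write $A_f,U_f$ for the quantities of Appendix A.3 associated with $(f,f^\star)$. Then $|U_f|\le M$ and $\mathbb EU_f^2\le MA_f$.

By Bernstein's inequality, with probability at least $1-\exp(-t)$,

$$\widehat U_f\ge\mathbb EU_f-\sqrt{\frac{2MA_ft}m}-\frac{2Mt}{3m}\ge\mathbb EU_f-\frac{\beta A_f}4-\frac{3Mt}{\beta m}.$$

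Binomial tail bounds give each of the following with the same probability:

$$\operatorname{inc}(f)\le2\,\widehat{\operatorname{inc}}(f)+\frac{2t}m,\qquad \widehat{\operatorname{inc}}(f^\star)\le2\operatorname{inc}(f^\star)+\frac tm,\qquad \widehat{\operatorname{err}}(f^\star)\le2\operatorname{err}(f^\star)+\frac tm.$$

There are at most $4|\mathcal H|$ events in total. Assume that all hold.

On a document where $f^\star$ is correct, $V(f^\star,f)\ge U_f$. On every document, $V(f^\star,f)\ge U_f-2M$. Lemma 7 therefore gives, for all $f$,

$$\widehat V(f^\star,f)\ge\tfrac12\beta A_f-\lambda\,\widehat{\operatorname{inc}}(f)-\xi,\tag{8}$$

where

$$\xi=M\Big[2\,\widehat{\operatorname{err}}(f^\star)+4\kappa\operatorname{inc}(f^\star)+\Big(8\kappa+\frac3\beta\Big)\frac tm\Big].$$

Put $\xi'=\xi+\lambda\,\widehat{\operatorname{inc}}(f^\star)$. Antisymmetry and (8) give $\operatorname{score}(f^\star)\le\xi'$. Using $f^\star$ as the challenger in (4) gives $\operatorname{score}(\hat f)\ge\frac12\beta A_{\hat f}-\xi'$. Hence $A_{\hat f}\le4\xi'/\beta$.

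By the first claim of Lemma 7,

$$\operatorname{err}(\hat f)\le\operatorname{err}(f^\star)+\frac{16\,\xi'}{\beta q^{2d}}.$$

The binomial bounds give

$$\xi'\le M\Big[4\operatorname{err}(f^\star)+20\kappa\operatorname{inc}(f^\star)+\Big(16\kappa+\frac5\beta\Big)\frac tm\Big].$$

This proves Theorem 6.

For Theorem 3, take $\kappa$ from Lemma 2. Then $M=O_{d,p,\gamma}(L_\star^d)$ and $\kappa+1/\beta\le(1+4/\gamma)/\beta$. The learner does not depend on $\delta$, so integrating the tail bound gives the upper bound in (2). □

### A.5 The lower bound in Theorem 3

For probability vectors, write $\operatorname{aff}(P,Q)=\sum\sqrt{PQ}$. Affinity is multiplicative over products, and Cauchy–Schwarz gives

$$\textstyle\sum\min(P,Q)\ge\frac12\operatorname{aff}(P,Q)^2.\tag{9}$$

**A chain of overlapping laws.** Define

$$J+1=\Big\lfloor\min\Big\{\sqrt L,\ 1+\frac{\varepsilon_v}{48\beta}\Big\}\Big\rfloor,\qquad \phi_j=\sin^2\frac{j+1}{\sqrt L}\quad(0\le j\le J).$$

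Then $(J+1)^2$ is at least an absolute constant times $L_\star$.

Let $P_j$ be the law of $\operatorname{Bin}(L,\phi_j)$, and let $Q_j$ be the law of $d+\operatorname{Bin}(L-d,\phi_j)$. With $B_j=\binom Ld\phi_j^d$,

$$\binom nd P_j(n)=B_jQ_j(n)\qquad(d\le n\le L).\tag{10}$$

For $j<J$,

$$\operatorname{aff}(Q_j,Q_{j+1})=\cos^{L-d}(1/\sqrt L)\ge\big(1-\tfrac1{2L}\big)^L\ge\tfrac12 .$$

Let $O_j$ be $\min(Q_j,Q_{j+1})$ normalized to total mass one. By (9), $O_j\le8\min(Q_j,Q_{j+1})$. Set $O_J=Q_J$.

**Passing the annotation advantage along the chain.** Let $\rho_0=\rho_J=1$, and let $\rho_j=1/J$ for $0<j<J$. Put $T_j=2\beta\sum_{i\le j}\rho_i$, so that $T_j\le6\beta$. For $d\le n\le L$, define $\sigma_j(n)$ by

$$\rho_jQ_j\sigma_j=T_jO_j-T_{j-1}O_{j-1},$$

omitting the last term when $j=0$. Summing over $n$, and separately over $j$, gives

$$\sum_nQ_j(n)\sigma_j(n)=2\beta,\qquad \sum_j\rho_jQ_j\sigma_j=T_JQ_J.\tag{11}$$

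If $J=0$, then $\sigma_0=2\beta$. If $J\ge1$, both terms defining $\rho_jQ_j\sigma_j$ lie in $[0,48\beta Q_j]$, so $|\sigma_j|\le48\beta J\le\varepsilon_v$. In either case,

$$|\sigma_j|\le1,\qquad \tfrac12|\sigma_j-2\beta|\le\varepsilon_v.\tag{12}$$

We add one more type, denoted $*$, with $\phi_*=\phi_J$ and $B_*=B_J$. Its weight $\rho_*$ will be either $0$ or $T_J$. Give each type $j\in\{0,\dots,J,*\}$ a probability $\pi_j$ proportional to $\rho_j/B_j$.

The weights $\rho_j$ sum to at most $4$, because $J\ge1$ forces $\beta\le1/48$. Also $B_j\ge B_0$, and $\frac56s\le\sin s\le s$ on $[0,1]$. Therefore

$$\pi_0\ge\frac14,\qquad \pi_J\le\Big(\frac{\phi_0}{\phi_J}\Big)^d\le\Big(\frac2{(J+1)^2}\Big)^d=O_d(L_\star^{-d}),\qquad \pi_*=\rho_*\pi_J.\tag{13}$$

Since $\frac1{2L}\le\phi_0\le\frac1L$, we also have

$$\pi_0P_0(d)\ge c_d:=(2d)^{-d}/(4\mathrm e).\tag{14}$$

**The problem.** Let $r=\lfloor\log_2N\rfloor$, and let $I$ be a large integer. A site holds either a null symbol or a triple consisting of a group in $[r]$, a topic in $[I]$ and a binary mark.

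Outputs are indexed by the $d$-subsets of $[L]$, and each subset is its own footprint. An output is *active* if all its sites are marked and carry the same group. For $b\in\{\pm1\}^r$, hypothesis $f^b$ answers $b_c$ on active outputs of group $c$, and $+1$ on all other outputs. Each answer depends only on its footprint, so $\operatorname{inc}(f^b)=0$.

**The instances.** An instance is indexed by $b$ and by an assignment of types to topics. Fix $\omega\in[0,1]$.

With probability $1-\omega$, all sites of the document are null. Otherwise draw a uniform group $c$ and a uniform topic, and write both at every site. If the topic has type $j$, mark the sites independently with probability $\phi_j$. Let $n$ be the number of marks.

On inactive outputs, both target and annotation equal $+1$. When $n\ge d$, the active outputs are treated as follows.

- For $j\ne *$, the target is $b_c$. Draw one sign $S$ with mean $\sigma_j(n)$, and annotate every active output with $Sb_c$.
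- For $j=*$, both target and annotation equal $-b_c$. Set $S=-1$.

We check Assumption 1. The evidence reveals whether the document is null and, if not, its group and topic. The remaining sites are then independent, so the gap is at least $p\ge\gamma$.

Given the evidence of an active output of type $j\ne*$, the count $n$ has law $Q_j$. By (11), the conditional accuracy is $\frac12+\beta$. Equation (12) gives the tolerance condition. For all other evidence, the accuracy is identically one.

Finally, $\operatorname{err}(f^b)$ is at most $\omega$ times the fraction of topics of type $*$.

**Hiding the types.** Draw $b$ uniformly, and draw the topic types independently from $\pi$. Among the $m$ training documents and one test document, a topic repeats with probability at most $(m+1)^2/I$. Up to this total variation error, we may let every document draw its own type independently. We work in that experiment and let $I\to\infty$ at the end.

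Write $P(n)=\sum_j\pi_jP_j(n)$, with $P_*=P_J$. Given $n$, the positions of the marks are uniform for every type. By (10) and (11), the mean of $S$ given a document with $n\ge d$ marks is

$$s(n)=(T_J-\rho_*)\,\frac{\pi_JP_J(n)}{P(n)}.\tag{15}$$

By (14), the test document has type $0$ and an active output with probability at least $\omega c_d$. The test document and its type are independent of $b$ and of the training sample. On this event, an exact match requires guessing $b_c$.

**The sampling term.** Take $\rho_*=0$ and $\omega=\min\{1,\ r/(72m\beta^2\pi_J)\}$. Every instance then has $\operatorname{err}(f^b)=0$.

Consider two sign vectors that differ in one coordinate. By (15) and $\pi_JP_J\le P$, their laws for one annotated document have affinity

$$1-\frac\omega r\sum_{n\ge d}P(n)\big(1-\sqrt{1-s(n)^2}\big)\ \ge\ 1-\frac\omega r\,T_J^2\pi_J\ \ge\ 1-\frac1{2m}.$$

The affinity for $m$ documents is at least $\frac12$. By (9), every guess of $b_c$ errs with probability at least $\frac1{16}$, even if the other coordinates of $b$ are revealed. Hence, by (13),

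$$\mathfrak R\ge\frac{\omega c_d}{16}=\Omega_d\Big(\min\Big\{1,\ \frac{L_\star^d\log N}{\beta^2m}\Big\}\Big).$$

**The misspecification term.** Take $\rho_*=T_J$ and $\omega=\min\{1,\ \alpha/(2\pi_*)\}$. As $I\to\infty$, the fraction of topics of type $*$ is at most $2\pi_*$ with probability tending to one. On that event $\operatorname{err}(f^b)\le\alpha$, so the instance is admissible. The complementary event changes the average risk by $o(1)$.

Now (15) vanishes. The training sample is independent of $b$, and every guess errs with probability $\frac12$. Since $\pi_*\le6\beta\pi_J$,

$$\mathfrak R\ge\frac{\omega c_d}2=\Omega_d\Big(\min\Big\{1,\ \frac{L_\star^d\,\alpha}\beta\Big\}\Big).$$

The larger of the two bounds gives (2). □

### A.6 Loss minimization (Proposition 4)

We use the following theorem of Feige (2006). If $X_i$ are independent and nonnegative with means at most one, then for every $\eta>0$,

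$$\textstyle\mathbb P\big[\sum_iX_i<\sum_i\mathbb EX_i+\eta\big]\ge\min\{\eta/(1+\eta),\ 1/13\}.$$

Choose $b,b',t$ to maximize $G=\ell(b,t)-\ell(b',t)$. If $G=0$, all predictions tie. The claim then holds for two distinct constant hypotheses with noiseless annotations. Assume $G>0$.

**A small expected loss difference.** Identify binary vectors with subsets of $[K]$. Let $\psi(S)$ be the average of $\ell(z\oplus S,z)$ over uniform $z\in\{0,1\}^K$. Its values differ by at most $G$.

Let $S$ contain each coordinate independently with probability $\phi$, and put $\Psi(\phi)=\mathbb E\psi(S)$. Direct differentiation gives

$$\sum_{i=1}^K\mathbb E\big[\psi(S\oplus\{i\})-\psi(S)\big]=(1-2\phi)\Psi'(\phi).$$

By the mean value theorem, $|\Psi'(\phi)|\le3G$ for some $\phi\in(0,\frac13)$. Fix this $\phi$.

If $a$ is uniform, then $a\oplus S$ is uniform and independent of $S$. Averaging therefore gives an index $i$ and a vector $a$ such that

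$$\Delta=\ell(a\oplus\{i\},\,a\oplus S)-\ell(a,\,a\oplus S)$$

has mean at most $3G/K$. Also $|\Delta|\le G$.

**The instance.** Use two one-site documents, with that site as every footprint. The class consists of the target and one rival.

- The common document has probability $1-1/m$. Its target is $a$, the rival answers $a\oplus\{i\}$, and the annotation is $a\oplus S$.
- The rare document has probability $1/m$. Its target is $b$, and the rival answers $b'$. The annotation is $t$ with probability $\frac13$ and $b$ otherwise.

Every output is annotated correctly with probability at least $\frac23$. The evidence is the whole document, so the tolerance and gap conditions are trivial. Both hypotheses always pass, and the rival errs on both documents.

With probability at least $1/(3\mathrm e)$, the sample contains exactly one rare document and its annotation is $t$. The rival gains $G$ on that document. Its excess loss on the others is a sum of $m-1$ independent copies of $\Delta$, with mean at most $G/2$.

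Apply Feige's theorem to the variables $(\Delta+G)/(2G)$ with $\eta=\frac14$. The excess is below $G$ with probability at least $\frac1{13}$. The rival therefore has smaller empirical loss with probability at least $1/(39\mathrm e)>1/110$. □
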